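\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=32truemm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}

\title{A short proof that $q$-number shrinkage improves\\
the James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the mean of a $p$-variate normal distribution under quadratic loss,
Maruyama and Takemura showed that a smooth shrinkage estimator built from
$q$-numbers dominates the James--Stein estimator when its index satisfies
$m\geq 0.95\sqrt{p-2}$. Their proof checks about forty thousand dimensions by
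computer and covers the rest by numerically evaluated bounds.
In this paper, we give a short proof which can be checked entirely by hand.
We write the risk difference at the origin as an expectation under a
left-skewed distribution, and bound it by integration by parts and the
Cauchy--Schwarz inequality. The proof covers every $p\geq 3$ under the slightly
weaker condition $m\geq\sqrt{0.9(p-2)}$.
\end{abstract}

\section{Introduction and a main result}
\label{sec:intro}
Suppose that $X\sim\mathcal{N}_p(\theta,I_p)$ with $p\geq 3$, and that an
estimator $\hat{\theta}$ of the mean vector is assessed by its quadratic risk
$R(\theta,\hat{\theta})=\EE_\theta[\|\hat{\theta}(X)-\theta\|^2]$.
In these dimensions $X$ is inadmissible \citep{Stein-1956}, and the estimator
\[
\hat{\theta}_{\JS}(X)=\Bigl(1-\frac{p-2}{\|X\|^2}\Bigr)X
\]
of \citet{James-Stein-1961} improves on it. This estimator is in turn dominated
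by its positive part \citep{Baranchik-1964}, which is not smooth.
As a smooth alternative, \citet{MT-2026} introduced
\begin{equation}\label{estimator}
\hat{\theta}(X;m)=\frac{1}{[m+1]_{(p-2)/\|X\|^2}}X,\qquad m>0,
\end{equation}
where $[n]_q=(q^n-1)/(q-1)$ for $q\neq1$ and $[n]_1=n$.
When $m$ is an integer, the denominator in \eqref{estimator} equals
$1+\sum_{i=1}^m\{(p-2)/\|X\|^2\}^i$.

Theorem 1.1 of \citet{MT-2026} asserts that $\hat{\theta}(X;m)$ dominates
$\hat{\theta}_{\JS}$ for $m\geq0.95\sqrt{p-2}$. Its proof reduces the problem
to $\theta=0$ by the method of \citet{MT-2025}, and most of the work lies in
the resulting inequality at the origin. For $p\geq40002$, the relevant integral
is split into four parts, these are bounded with the help of Stirling's formula
and Chernoff's inequality, and the bounds are evaluated numerically.
The dimensions $3\leq p\leq 40001$ are checked one at a time by computer.

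In this paper, we replace both the splitting and the computations by a short
analytic argument. Since $0.9<0.95^2$, the following statement contains their
theorem.

\begin{theorem}\label{thm:main}
Let $p\geq3$ and let $m\geq\sqrt{0.9(p-2)}$ be real. Then
\[
R(\theta,\hat{\theta}(X;m))<R(\theta,\hat{\theta}_{\JS})
\quad\text{for all }\theta\in\mathbb{R}^p.
\]
\end{theorem}

The value $\sqrt{0.9}=0.9486\ldots$ is chosen to keep the arithmetic simple.
We do not try to reach the limiting threshold, about $0.9393$, which
\citet{MT-2026} found numerically for $p\to\infty$.

The reduction in Section \ref{sec:origin} is due to \citet{MT-2025,MT-2026}.
The use of the integral \eqref{Q} together with the AM--GM inequality, and the
monotonicity properties in Part \ref{part:q} of Lemma \ref{lem}, also come from
\citet{MT-2026}. We prove everything we need from those papers.
What is new is the treatment of the origin in
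Sections \ref{sec:reex}--\ref{sec:p3}. It rests on the invariance of
$u^m/[m+1]_u^2$ under $u\mapsto1/u$, which allows odd terms to be discarded
because of their sign, with no need to estimate them.

\section{Proof}
\label{sec:proof}
Throughout, we write $k=p-2$, $n=m+1$ and
\begin{equation}\label{Q}
Q(u)=[n]_u=n\int_0^1(1-s+su)^m\,\rd s,\qquad u>0.
\end{equation}
A few elementary facts about $Q$ are collected in Lemma \ref{lem} at the end.

\subsection{The risk difference at the origin}
\label{sec:origin}
Let $W=\|X\|^2$. We use the risk formula of \citet{Stein-1974}: if $\phi$ is
continuously differentiable on $(0,\infty)$, and $\phi(w)$ and $w\phi'(w)$ are
bounded, then $\{1-\phi(W)/W\}X$ has risk
\[
p+\EE_\theta\Bigl[\frac{\{k-\phi(W)\}^2-k^2}{W}-4\phi'(W)\Bigr].
\]
The choice $\phi\equiv k$ gives $\hat{\theta}_{\JS}$. Since
$1/Q(1/u)=u^m/Q(u)=1-\{1-1/Q(u)\}/u$, the choice $\phi(w)=k\{1-1/Q(w/k)\}$
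gives \eqref{estimator}. It meets the boundedness conditions by
Part \ref{part:q} of Lemma \ref{lem}.

The density of $W/k$ is $c\,u^{k/2}e^{-ku/2}\rho_\theta(u)$, where $c>0$
depends only on $p$, and the likelihood ratio
\[
\rho_\theta(u)=e^{-\|\theta\|^2/2}\sum_{j=0}^\infty
\frac{\Gamma(p/2)}{j!\,\Gamma(p/2+j)}\Bigl(\frac{k\|\theta\|^2u}{4}\Bigr)^j
\]
is positive and non-decreasing in $u$. Hence
\begin{equation}\label{diff}
R(\theta,\hat{\theta}_{\JS})-R(\theta,\hat{\theta}(X;m))
=c\int_0^\infty\{4uQ'(u)-k\}\,\rho_\theta(u)\,
\frac{u^{k/2-1}e^{-ku/2}}{Q(u)^2}\,\rd u.
\end{equation}
Denote the value of \eqref{diff} at $\theta=0$ by $\Delta(p;m)$.
By Part \ref{part:q} of Lemma \ref{lem}, $4uQ'(u)-k$ changes sign once, from
$-$ to $+$, at some $u_0>0$. Thus
$\{4uQ'(u)-k\}\{\rho_\theta(u)-\rho_\theta(u_0)\}\geq0$ for all $u$, and
\eqref{diff} is at least $\rho_\theta(u_0)\Delta(p;m)$.

By the same part of the lemma, $\|\hat{\theta}(X;m)\|^2$ decreases in $m$, so
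$\Delta(p;m)$ increases in $m$. It therefore suffices to prove $\Delta(p;m)>0$
when $m=\sqrt{0.9k}$. From now on we assume this, that is,
\begin{equation}\label{km}
k=10m^2/9.
\end{equation}

\subsection{Re-expression of the risk difference}
\label{sec:reex}
Let $U$ be a positive random variable with density proportional to
$u^{m+k/2-1}e^{-ku/2}/Q(u)^2$, and put
\[
I_1=\EE[2U^{1-m}Q'(U)],\qquad I_2=k\,\EE[U].
\]
By \eqref{diff}, $\Delta(p;m)$ is a positive multiple of $2I_1-k\,\EE[U^{-m}]$.
Since $(1-u)Q(u)=1-u^{m+1}$, we have
\[
\frac{\rd}{\rd u}\,\frac{2u^{k/2}e^{-ku/2}}{Q(u)}
=\{ku^{-m}-ku-2u^{1-m}Q'(u)\}\frac{u^{m+k/2-1}e^{-ku/2}}{Q(u)^2}.
\]
The function being differentiated vanishes at $0$ and $\infty$, so
\begin{equation}\label{sum}
k\,\EE[U^{-m}]=I_1+I_2.
\end{equation}
Consequently $\Delta(p;m)$ is a positive multiple of $I_1-I_2$, and our goal is
\begin{equation}\label{goal}
I_1>I_2.
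\end{equation}

Let $T=\log U$. Its density is proportional to $e^{-V(t)}$, where
\begin{equation}\label{VH}
V(t)=\frac{k}{2}(e^t-t)+H(t),\qquad
H(t)=\log\frac{Q(e^t)^2}{e^{mt}}=2\log\frac{\sinh(nt/2)}{\sinh(t/2)}.
\end{equation}
We use two properties of this density. First, $H$ is even, so
$V(t)-V(-t)=k(\sinh t-t)\geq0$ for $t\geq0$. Pairing $t$ with $-t$ shows that,
whenever $f(T)$ is integrable,
\begin{equation}\label{skew}
\EE[f(T)]\leq0\quad\text{if $f$ is odd and $f\geq0$ on $(0,\infty)$}.
\end{equation}
Second, integration by parts gives
\begin{equation}\label{ibp}
\EE[f(T)V'(T)]=\EE[f'(T)]
\quad\text{for }f(t)=1,\ t,\ \tanh(t/2),\ V'(t).
\end{equation}
Indeed, by Parts \ref{part:H1} and \ref{part:H2} of Lemma \ref{lem},
$e^{-V(t)}=O(e^{k(t-e^t)/2})$, while $f$, $f'$ and $V'$ are $O(|t|)$ at
$-\infty$ and $O(e^t)$ at $+\infty$. So the integrals converge and the boundary
terms vanish.

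\subsection{An upper bound of $I_2$}
\label{sec:I2}
Let $G=\tanh(T/2)=(U-1)/(U+1)$. Then $(U-1)G=U-1-2G$, and $GH'(T)\geq0$ by
Part \ref{part:H1} of Lemma \ref{lem}. As the derivative of $\tanh(t/2)$ is at
most $1/2$, \eqref{ibp} yields
\[
1\geq2\,\EE[GV'(T)]\geq k\,\EE[(U-1)G]=I_2-k-2k\,\EE[G].
\]
Since $\EE[G]\leq0$ by \eqref{skew}, we obtain
\begin{equation}\label{I2}
I_2\leq k+1+2k\,\EE[G]\leq k+1.
\end{equation}

\subsection{A lower bound of $I_1$ for $p\geq4$}
\label{sec:I1}
Let $p\geq4$, so that $m\geq\sqrt{1.8}>4/3$. By \eqref{km}, $k+1\leq10n^2/9$.
Hence \eqref{I2} and Part \ref{part:H2} of Lemma \ref{lem} give
\[
\EE[V''(T)]=\frac{I_2}{2}+\EE[H''(T)]
\leq\frac{5n^2}{9}+\frac{n^2}{6}\leq\frac{3n^2}{4}.
\]
As in the classical proof of the Cram\'er--Rao bound, \eqref{ibp} and the
Cauchy--Schwarz inequality now give
\begin{equation}\label{CR}
1=\{\EE[TV'(T)]\}^2\leq\EE[T^2]\,\EE[V'(T)^2]
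=\EE[T^2]\,\EE[V''(T)]\leq\frac{3n^2}{4}\EE[T^2].
\end{equation}
For all real $x$ we have $e^{-x}\geq1+x^2/2-(x+x^3/6)$.
Therefore, by \eqref{skew} and \eqref{CR},
\begin{equation}\label{moment}
\EE[U^{-a}]=\EE[e^{-aT}]\geq1+\frac{2a^2}{3n^2}\qquad(0\leq a\leq m).
\end{equation}

Differentiating \eqref{Q}, we can write
\begin{equation}\label{I1}
I_1=mn\int_0^1 2s\;\EE\bigl[\{s+(1-s)/U\}^{m-1}\bigr]\,\rd s.
\end{equation}
The weighted AM--GM inequality gives $s+(1-s)/U\geq U^{-(1-s)}$.
Since $m>1$, we may apply \eqref{moment} with $a=(1-s)(m-1)$.
Using $\int_0^12s(1-s)^2\,\rd s=1/6$, we get
\[
I_1\geq mn\Bigl\{1+\frac{(m-1)^2}{9n^2}\Bigr\}
=\frac{10m^2}{9}+\frac{2m}{3}+\frac{4m}{9(m+1)}
>k+\frac{8}{9}+\frac{2}{9}>k+1.
\]
Together with \eqref{I2}, this proves \eqref{goal} for all $p\geq4$.

\subsection{The case $p=3$}
\label{sec:p3}
Here $k=1$ and $m^2=9/10$. By Part \ref{part:H1} of Lemma \ref{lem},
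\eqref{skew} applies to $\tanh(t/2)-H'(t)$. Hence \eqref{ibp} with $f=1$ gives
\[
I_2=1-2\,\EE[H'(T)]\leq1-2\,\EE[G].
\]
Adding the bound $I_2\leq2+2\,\EE[G]$ from \eqref{I2}, we find $I_2\leq3/2$.

Next, $s+(1-s)/U\leq\max(1,1/U)\leq(1+U^{-m})^{1/m}$. As $m<1$, Bernoulli's
inequality gives
\[
\{s+(1-s)/U\}^{m-1}\geq(1+U^{-m})^{-(1-m)/m}\geq1-\frac{1-m}{m}U^{-m}.
\]
Substituting this in \eqref{I1}, and using \eqref{sum} and $mn>2m^2=9/5$,
we obtain
\[
I_1\geq mn-(1-m^2)\,\EE[U^{-m}]>\frac{9}{5}-\frac{I_1+I_2}{10}.
\]
Thus $11I_1>18-I_2\geq11I_2$, which is \eqref{goal}.
This finishes the proof of Theorem \ref{thm:main}.\qed

\subsection{Lemma}
\begin{lemma}\label{lem}
Let $m>0$ and $n=m+1$, and define $Q$ and $H$ by \eqref{Q} and \eqref{VH}.
\begin{enumerate}
\item\label{part:q} For each $u>0$, $Q(u)$ increases in $m$ and $Q(u)\geq1$.
As a function of $u$, $uQ'(u)$ increases strictly from $0$ to $\infty$, and
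$uQ'(u)\leq mQ(u)$.
\item\label{part:H1} For $t>0$, we have $H'(t)\geq0$. If $m\leq1$, then also
$H'(t)\leq\tanh(t/2)$.
\item\label{part:H2} For all $t$, we have $|H''(t)|\leq n^2/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part \ref{part:q}: We have $[1]_u=1$, and
$\partial[n]_u/\partial n=u^n(\log u)/(u-1)>0$, with value $1$ at $u=1$.
This proves the first sentence. The second follows from
\[
uQ'(u)=mn\int_0^1\frac{su}{1-s+su}\,(1-s+su)^m\,\rd s,
\]
because, for $0<s<1$, the first factor of the integrand increases in $u$ from
$0$ to $1$ and the second increases to $\infty$.

Part \ref{part:H1}: The function $x\coth x$ increases on $(0,\infty)$, so
$H'(t)=n\coth(nt/2)-\coth(t/2)$ increases in $n$ for $t>0$.
It equals $0$ at $n=1$ and $\tanh(t/2)$ at $n=2$.

Part \ref{part:H2}: Let $\psi(x)=\log\{(\sinh x)/x\}$, so that
$H''(t)=\{n^2\psi''(nt/2)-\psi''(t/2)\}/2$.
It is enough to show $0\leq\psi''\leq1/3$. The lower bound holds because
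$\psi''(x)=1/x^2-1/\sinh^2x$. For the upper bound, Euler's product
$\sinh x=x\prod_{j\geq1}\{1+x^2/(\pi j)^2\}$ gives
\[
\psi''(x)=\sum_{j=1}^\infty\frac{2(\pi^2j^2-x^2)}{(\pi^2j^2+x^2)^2}
\leq\sum_{j=1}^\infty\frac{2}{\pi^2j^2}=\frac13.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Baranchik(1964)]{Baranchik-1964}
Baranchik, A.~J. (1964).
Multiple regression and estimation of the mean of a multivariate normal
distribution. Technical Report 51, Department of Statistics, Stanford University.

\bibitem[James and Stein(1961)]{James-Stein-1961}
James, W. and Stein, C. (1961).
Estimation with quadratic loss.
In \emph{Proc. Fourth Berkeley Sympos. Math. Statist. Probab.}, Vol.~I, 361--379.
Univ. California Press, Berkeley.

\bibitem[Maruyama and Takemura(2025)]{MT-2025}
Maruyama, Y. and Takemura, A. (2025).
A new perspective on dominating the James--Stein estimator. arXiv:2509.17504.

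\bibitem[Maruyama and Takemura(2026)]{MT-2026}
Maruyama, Y. and Takemura, A. (2026).
Improving the James--Stein estimator via $q$-number shrinkage. arXiv:2609.39614.

\bibitem[Stein(1956)]{Stein-1956}
Stein, C. (1956).
Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution.
In \emph{Proc. Third Berkeley Sympos. Math. Statist. Probab.}, Vol.~I, 197--206.
Univ. California Press, Berkeley.

\bibitem[Stein(1974)]{Stein-1974}
Stein, C. (1974).
Estimation of the mean of a multivariate normal distribution.
In \emph{Proc. Prague Sympos. Asymptotic Statistics}, Vol.~II, 345--381.
Charles Univ., Prague.

\end{thebibliography}
\end{document}
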